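# The Price of Short Training Episodes in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-homogeneous low-rank Markov decision process (MDP), one kernel governs every step. A learner might therefore train on episodes of length $T$ and still act well over a longer horizon $H$. For $T=H$, Anonymous (2026) established the minimax rate $\widetilde\Theta(H^3dA\log|\Theta|/\epsilon^2)$ with rank $d$, $A$ actions, known rewards, a finite realizable class $\Theta$, and accuracy $\epsilon\le1$. We determine how far the episodes can be shortened in this setting.

For every fixed $d\ge3$ and $d+2\le T\le H/2$, the minimax number of episodes is
$$\widetilde\Theta\big((H/T)^{d-1}H^3A\log|\Theta|/\epsilon^2\big).$$
For growing rank, the critical shortfall $\gamma=(H-T)/T$ is $1/\sqrt d$, up to logarithmic factors. Below it, the full-length rate survives. Above it, and up to $\gamma=1$, the cost is multiplied by $e^{\Theta(d\gamma^2)}$.

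The lower bounds assume $H-T\gtrsim d$ and $\log|\Theta|\gtrsim\log(HA)$. The upper bound near the threshold assumes $T\gtrsim d+\log(H/\epsilon)$. It rests on a new Gaussian-type inequality for hitting times of controlled low-rank chains.

## 1 Introduction

Low-rank MDPs model reinforcement learning with an unknown representation (Agarwal et al., 2020). Anonymous (2026) recently determined their PAC sample complexity up to logarithmic factors, with maximum-likelihood estimation (MLE) as the only optimization oracle. That result requires every training episode to be as long as the task. When the kernel changes with the stage, this is clearly necessary. When all stages share one kernel, early transitions reveal the same law as late ones, and short trials might suffice.

Two difficulties arise in deciding whether they do. First, a hard instance must hide its informative transitions until late in the episode. It has to measure time using only $d$ dimensions, and a sharp exponent requires that none of them be wasted.

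Second, an upper bound must show that no rank-$d$ system measures time much better than the hard instance. The state space is arbitrary, the factors may be signed, and the policy may depend on time. Standard extrapolation by linear recurrences loses a factor $C^d$ even when a single step is missing.

This raises the following question:

*How much shorter than the task can training episodes be, and what does each further reduction cost?*

Write $\gamma=(H-T)/T$, and let $N_0=H^3dA\log|\Theta|/\epsilon^2$ be the full-length rate. Our contributions are as follows.

- **Lower bound.** For $d\ge3$, $H-T\gtrsim d$, and $\log|\Theta|\gtrsim\log(HA)$, one construction gives two bounds. If $T\le H/2$, every learner needs $C^{-d}(H/T)^{d-1}N_0$ episodes. If $\gamma\le1$, it needs $\Omega(\gamma^3d^{-3}e^{d\gamma^2/27}N_0)$ episodes.
- **Exact exponent.** For $T\ge d+2$, we show that $\widetilde O(C^d(H/T)^{d-1}N_0)$ episodes suffice. At fixed rank, this matches the first lower bound in $H$, $T$, $A$, $\epsilon$, and $\log|\Theta|$, up to logarithms.
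- **Critical window.** For $T\gtrsim d+\log(H/\epsilon)$, we show that $\widetilde O(N_0)$ episodes suffice when $\gamma$ is below $1/\sqrt d$ by a logarithmic factor. Above this window, our upper bound matches the second lower bound up to the constant in the exponent.

Both upper bounds use MLE as their only optimization oracle.

The main technical step is Lemma 8, which bounds how quickly an optimal hitting probability can grow with the time allowed. We soften the deadline and follow the resulting value martingale. If the hard deadline is rarely met, the value of a fixed state decays steadily with time. A martingale that fluctuates little must then keep moving to new, disjoint sets of states, and the rank permits only about $d$ such sets.

### 1.1 Related work

**Full-length episodes.** The closest work is Anonymous (2026). We use its exploration algorithm as a subroutine, and its device of counting only the first mark on a trajectory. Our lower bound reuses its waiting state and its second-moment argument for parities. The dependence on $T$ is not studied there.

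**Extrapolation by linear recurrences.** Sekhari et al. (2021) use the Cayley–Hamilton theorem to evaluate stationary policies from their first $3d$ steps. They assume a policy class $\Pi$ and no model class, so their guarantee in Table 1 is not directly comparable to ours. Their lower bound of order $(H/41d)^{d/2}/(H\epsilon^2)$ concerns full-length episodes and relies on the absence of a small model class. It uses a slowly advancing chain, as ours does. The recurrence estimate behind our Lemma 7 goes back to Turán (1984).

**Hitting times in finite chains.** For MDPs with $S$ states, Li et al. (2021) compare visits at two horizons with a loss of $S^{O(S)}$. Zhang et al. (2022) obtain a polynomial loss when the horizon changes by a fraction of order $1/S$. We take from these works the idea of passing to stationary policies by discounting.

Aldous and Shepp (1987) use a martingale to show that the absorption time of a continuous-time chain with $d$ transient states has coefficient of variation at least $1/\sqrt d$. Their result inspired Lemma 8. Our lemma is a tail bound, allows control, and replaces the number of states by the rank.

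**Truncated data.** Nidadala and Guthi (2026) give offline examples in which short trajectory windows fail to identify a good policy. To our knowledge, no minimax rate was known for learning low-rank MDPs from short episodes.

**Table 1.** Episode complexity for time-homogeneous low-rank MDPs. Logarithmic factors are omitted, as are powers of $d$ in the first row. The ranges for our results are given in Corollary 10.

| Result | Training length | Given class | Episodes |
|---|---|---|---|
| Sekhari et al. (2021), upper bound | $3d$ | Stationary policies | $(H/d)^{4d}A^{3d}\log\lvert\Pi\rvert/\epsilon^2$ |
| Anonymous (2026), both bounds | $H$ | Kernels | $N_0$ |
| Ours, both bounds | $d+2\le T\le H/2$ | Kernels | $e^{\pm O(d)}(H/T)^{d-1}N_0$ |
| Ours, both bounds | $d^{-1/2}\ll\gamma\le1$ | Kernels | $e^{\Theta(d\gamma^2)}N_0$ |
| Ours, upper bound | $\gamma\ll d^{-1/2}$ | Kernels | $N_0$ |

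## 2 Preliminaries and problem formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$. For laws with densities $p,q$, let $D_{\rm H}^2=\int(\sqrt p-\sqrt q)^2$, so that $D_{\rm TV}\le D_{\rm H}$. The letters $c,C$ denote positive absolute constants. Tildes hide logarithms of $H,d,A,1/\epsilon,1/\delta$, and $\log|\Theta|$. All functions are measurable.

**Episodic MDPs.** The MDP has state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a fixed initial state $s_1$, and one kernel $P^\star$. The rewards $r_h(s,a)\in[0,1]$ are known and may depend on the stage. Policies may be randomized and history-dependent. We write $[Pf](s,a)=\int f(s')P(ds'\mid s,a)$ and
$$V^\pi=\mathbb E_{P^\star,\pi}\sum_{h=1}^Hr_h(s_h,a_h),\qquad V^\star=\sup_\pi V^\pi .$$

**Definition 1 (Low-rank kernel).** A kernel has rank at most $d$ if $P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot)$ for a map $\phi$ into $\mathbb R^d$ and a vector $\mu$ of $d$ signed measures. We require $\|\phi(s,a)\|\le1$, and $\|\int f\,d\mu\|\le\sqrt d$ for every $f:\mathcal S\to[0,1]$.

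**Assumption 2 (Realizability).** The learner is given a finite class $\Theta$ of kernels of rank at most $d$, with $P^\star\in\Theta$ and $|\Theta|\ge2$.

**Short training episodes.** Each training episode starts at $s_1$ and contains $T\le H$ transitions. The learner chooses its actions adaptively. It is $(\epsilon,\delta)$-PAC with sample complexity $N$ if it uses at most $N$ such episodes and, for every $P^\star\in\Theta$, returns a policy $\bar\pi$ with $V^\star-V^{\bar\pi}\le\epsilon$ with probability at least $1-\delta$. Values always refer to horizon $H$. Throughout, $0<\epsilon\le1$ and
$$\gamma=\frac{H-T}{T},\qquad L=2\log\frac{42H}{\epsilon}.$$

**MLE oracle.** The upper bounds use the access model of Anonymous (2026). It provides an approximate MLE oracle for $\Theta$, evaluation of fitted densities and factors, and sampling from fitted kernels. The lower bound places no restriction on computation.

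## 3 Algorithm

The algorithm learns the kernel from short episodes without using the rewards. It then plans for the long horizon. A parameter $\kappa\ge1$ specifies how much the model error may grow between the two horizons.

**Algorithm 1: Short-episode learning**

1. Set $\zeta=\epsilon/(48H\sqrt\kappa)$.
2. Run the homogeneous uncertainty marking algorithm of Anonymous (2026) with horizon $T$, zero reward, accuracy $T\zeta$, and failure probability $\delta/2$. Keep its fitted kernels $\widehat P^{(1)},\dots,\widehat P^{(K)}$.
3. For each $k$, compute an $\epsilon/3$-optimal policy $\widehat\pi_k$ for $\widehat P^{(k)}$ with reward $r$ and horizon $H$, allowing failure probability $\delta/(2K)$.
4. Return the uniform mixture $\bar\pi$ of $\widehat\pi_1,\dots,\widehat\pi_K$.

Step 3 is planning with known features and a simulator. It uses no real episodes and takes polynomial time, by Proposition 27 of Anonymous (2026) with the marking reward set to zero.

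## 4 Theoretical guarantees

**Theorem 3 (Power-law upper bound).** *Under Assumption 2, let $d+2\le T\le H$ and $0<\delta<1$. Algorithm 1 with $\kappa=(32eH/T)^d$ is $(\epsilon,\delta)$-PAC with*
$$N=\widetilde O\left(C^d\Big(\frac HT\Big)^{d-1}\frac{H^3A}{\epsilon^2}\log\frac{2|\Theta|}{\delta}\right).$$

**Theorem 4 (Gaussian upper bound).** *Under Assumption 2, let $C(d+L)\le T\le H$ and $0<\delta<1$. Algorithm 1 with $\kappa$ as in Appendix A.4 is $(\epsilon,\delta)$-PAC with*
$$N=\widetilde O\left(\exp\Big(Cd\gamma^2+C\gamma\sqrt{L(d+L)}\Big)\frac{H^3dA}{\epsilon^2}\log\frac{2|\Theta|}{\delta}\right).$$

**Computational complexity.** Apart from the MLE calls, Algorithm 1 takes time polynomial in $d,A,H,1/\epsilon,\log(|\Theta|/\delta)$, and $\kappa$.

### 4.1 Proof overview

**Model error on short episodes.** Let $P_t^\pi$ and $\widehat P_t^\pi$ be the laws of the first $t$ transitions of $\pi$ under $P^\star$ and $\widehat P$. Define
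$$\operatorname{err}_t(\widehat P)=\sup_\pi D_{\rm H}(P_t^\pi,\widehat P_t^\pi).$$

**Proposition 5 (Anonymous, 2026).** *For $0<\zeta\le1/T$, Step 2 uses $\widetilde O(TdA\log(2|\Theta|/\delta)/\zeta^2)$ episodes, with logarithms of $1/\zeta$ also hidden. With probability at least $1-\delta/2$,*
$$\frac1K\sum_{k=1}^K\operatorname{err}_{T-1}(\widehat P^{(k)})\le\zeta .$$

This is the zero-reward case of their analysis. Let $J_k$ be their optimistic objective, $\pi_k$ its approximate maximizer, and $\epsilon_0=T\zeta$. Their Lemma 6 and Theorem 30 give, for every $\pi$,
$$T\,D_{\rm H}(P^\pi_{T-1},\widehat P^{(k),\pi}_{T-1})\le J_k(\pi)\le J_k(\pi_k)+\epsilon_0/100 .$$
Their Appendix A.8 bounds the average over $k$ of $2J_k(\pi_k)+\epsilon_0/100$ by $\epsilon_0$. The episode count is that of their Theorem 3.

**From model error to a hitting probability.** Fix $g:\mathcal S\times\mathcal A\to[0,1]$. After each action, place a mark with probability $g(s_h,a_h)$, independently of the next transition. Let $\tau\in\{1,2,\dots,\infty\}$ be the step of the first mark, and put
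$$p(t)=\sup_\pi\mathbb P_{P^\star,\pi}(\tau\le t).$$

**Lemma 6 (Two-sided comparison).** *If $g(s,a)=\frac12D_{\rm H}^2(P^\star(\cdot\mid s,a),\widehat P(\cdot\mid s,a))$, then for every $t$,*
$$\tfrac23\,p(t)\le\operatorname{err}_t(\widehat P)^2\le38\,p(t).$$

**Growth of hitting probabilities.** The next two lemmas hold for every kernel of rank at most $d$ and every $g$.

**Lemma 7 (Power law).** *For integers $t_1\ge t_0\ge d+1$,*
$$p(t_1)\le(16e\,t_1/t_0)^d\,p(t_0).$$

**Lemma 8 (Gaussian law).** *There is an absolute constant $C_1\ge1$ with the following property. Let $L\ge1$, let $t_1\ge t_0\ge C_1(d+L)$ be integers, and put $\gamma_0=(t_1-t_0)/t_0$. If $p(t_1)\ge e^{-L}$, then*
$$p(t_1)\le C_1L\exp\Big(C_1d\gamma_0^2+C_1\gamma_0\sqrt{L(d+L)}\Big)\,p(t_0).$$

**Combining the bounds.** Proposition 5 and Lemma 6 show that marks are rare in short episodes. Lemma 7 or Lemma 8 extends this to long episodes. Lemma 6 then bounds the long-horizon model error, and hence the value error. The proofs are in Appendix A.

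## 5 Lower bounds

Define $I(y)=y-1-\log y$ for $0<y\le1$. This function is decreasing, and
$$e^{I(y)}\ge\frac1{ey},\qquad I(y)\ge\frac{(1-y)^2}{2}. \tag{1}$$

**Theorem 9 (Short-episode lower bound).** *Let $d\ge3$, $A\ge2$, $T\ge1$, $H-T\ge5000d$, and $0<\delta\le1/2$. For every integer $m\ge C\log(HA)$, there are known rewards and a class $\Theta$ of kernels of rank at most $d$, with $m/2\le\log|\Theta|\le2m$, on which every $(\epsilon,\delta)$-PAC learner needs*
$$N\ge c\,\frac{(H-T)^3A\log|\Theta|}{d^2\epsilon^2}\exp\left((d-1)\,I\Big(\frac{2T}{H+T}\Big)\right).$$

The construction places a slow clock with $d-1$ states in front of the waiting state of Anonymous (2026). The clock typically finishes midway between times $T$ and $H$. An evaluation episode therefore reaches the informative states with constant probability, while a training episode rarely does.

The original construction has two absorbing outcome states, which would each cost one power of $H/T$. We instead send the two outcomes back to the first two clock states. Potential-based rewards (Ng et al., 1999) make these outcomes differ in value, while all policies remain tied when there is no signal. The proof is in Appendix B.

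**Corollary 10 (Minimax rates).** *Under the conditions of Theorem 9, let $N^\star$ be the minimax episode complexity for classes of the stated size.*

1. *If $d+2\le T\le H/2$, then*
$$C^{-d}(H/T)^{d-1}N_0\le N^\star\le\widetilde O\big(C^d(H/T)^{d-1}N_0\big).$$
2. *If $T\ge C(d+L)$ and $CL/\sqrt d\le\gamma\le1$, then*
$$e^{cd\gamma^2}N_0\le N^\star\le\widetilde O\big(e^{Cd\gamma^2}N_0\big).$$
3. *If $T\ge C(d+L)$ and $\gamma\le1/\sqrt{L(d+L)}$, then $N^\star=\widetilde O(N_0)$. This part does not need the conditions of Theorem 9.*

*Proof.* For part 1, combine Theorems 3 and 9 with $H-T\ge H/2$ and the first inequality in (1).

For $\gamma\le1$, we have $1-2T/(H+T)\ge\gamma/3$ and $H-T\ge\gamma H/2$. Theorem 9 and the second inequality in (1) give
$$N^\star\ge c\,\gamma^3d^{-3}e^{d\gamma^2/27}N_0 .$$
In part 2, the prefactor is absorbed because $\gamma\ge d^{-1/2}$, $d\gamma^2\ge C^2L^2$, and $L\ge\log d$. Also $\gamma\sqrt{L(d+L)}\le\gamma L\sqrt{2d}=O(d\gamma^2)$, so Theorem 4 gives the upper bound. In part 3, the exponent in Theorem 4 is bounded by a constant. ∎

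At fixed rank, part 1 says that the total number of training transitions scales as $(H/T)^{d-2}H^4$. Heavy truncation thus increases the worst-case total interaction, although each episode is cheaper.

## 6 Conclusion

The homogeneous guarantee of Anonymous (2026) tolerates a relative shortening of about $1/\sqrt d$ and, in the ranges above, no more. At fixed rank $d\ge3$, heavier truncation costs the factor $(H/T)^{d-1}$, up to logarithms. Our bounds leave open the constant in the exponent $\Theta(d\gamma^2)$, the best base in the factor $C^d$, and the exact rate at rank two.

## A Proof of the upper bounds

### A.1 Proof of Lemma 6: two-sided comparison

Observing the marking coins cannot help a policy before the first mark. We therefore fix a policy $\pi$ that ignores them. Let $\rho=\mathbb P_{P^\star,\pi}(\tau\le t)$, $D=D_{\rm H}(P_t^\pi,\widehat P_t^\pi)$, and $g_h=g(s_h,a_h)$. Expectations are under $P^\star$.

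**Step 1: the lower inequality.** Put
$$Y=\prod_{h\le t}\sqrt{\frac{\widehat P(s_{h+1}\mid s_h,a_h)}{P^\star(s_{h+1}\mid s_h,a_h)}},\qquad Z=\prod_{h\le t}(1-g_h).$$
Then $\mathbb EY=1-D^2/2$, $\mathbb EY^2\le1$, and $\mathbb EZ=1-\rho$. The $h$th factor of $Y$ has conditional mean $1-g_h$. Hence $Y=0$ almost surely on $\{Z=0\}$, and $\mathbb E[Y/Z]\le1$ with the convention $0/0=0$. Hölder's inequality gives
$$\mathbb EY=\mathbb E\big[(Y/Z)^{1/3}(Y^2)^{1/3}Z^{1/3}\big]\le(1-\rho)^{1/3}.$$
Thus $\rho\le1-(1-D^2/2)^3\le3D^2/2$.

**Step 2: the upper inequality.** We use Lemma D.2 of Foster et al. (2024). For sequence laws $P,Q$ with conditional kernels $P_h,Q_h$, it states that
$$D_{\rm H}^2(P,Q)\le7\,\mathbb E_P\sum_hD_{\rm H}^2(P_h,Q_h).$$
Append the marking coins to both trajectory laws, which leaves $D$ unchanged. Stop both trajectories at the first mark. The stopped laws have squared Hellinger distance at most
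$$14\,\mathbb E\sum_{h\le t}\mathbf 1\{\tau\ge h\}g_h=14\rho .$$
The probability $\widehat\rho$ of a mark under $\widehat P$ is therefore at most $(1+\sqrt{14})^2\rho\le23\rho$.

Unmarked trajectories are unaffected by stopping, so they contribute at most $14\rho$ to $D^2$. Marked trajectories contribute at most $\rho+\widehat\rho$. Hence $D^2\le38\rho$. Taking suprema over $\pi$ proves the lemma. ∎

### A.2 Proof of Lemma 7: the power law

**Step 1: pass to a stationary policy.** Let $\lambda=d/t_1$. Maximizing $\mathbb Ee^{-\lambda\tau}$ is a discounted control problem with finitely many actions. It has a deterministic stationary optimal policy $\pi$, and
$$\mathbb E_\pi e^{-\lambda\tau}\ge e^{-d}p(t_1). \tag{2}$$

**Step 2: obtain a recurrence.** Let $\ell=\lfloor t_0/(d+1)\rfloor\ge1$ and $f_j=\mathbb P_\pi(j\ell<\tau\le(j+1)\ell)$. On bounded functions, define
$$(Uw)(s)=\big(1-g(s,\pi(s))\big)[P^\star w](s,\pi(s)),\qquad S=U^\ell .$$
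Then $f_j=(S^jw_0)(s_1)$, where $w_0(s)$ is the probability of a mark within $\ell$ steps from $s$.

The operator $S$ is a sup-norm contraction whose range has dimension $d'\le d$. Let $z_1,\dots,z_{d'}$ be its eigenvalues on that range, so that $|z_i|\le1$. The Cayley–Hamilton theorem gives $S\prod_i(S-z_i)=0$. Consequently,
$$\prod_{i=1}^{d'}(1-z_iz)\cdot\sum_{j\ge0}f_jz^j$$
is a polynomial in $z$ of degree at most $d'$. The absolute values of its coefficients sum to at most $2^d\sum_{j\le d}f_j\le2^dp(t_0)$. For $0<z<1$, it follows that
$$\sum_{j\ge0}f_jz^j\le\Big(\frac2{1-z}\Big)^dp(t_0). \tag{3}$$

**Step 3: evaluate the series.** Take $z=e^{-\lambda\ell}$. The left side of (3) is then at least $\mathbb E_\pi e^{-\lambda\tau}$. Since $\lambda\ell\le1$ and $\ell\ge t_0/(2d+2)$, we have $1-z\ge\lambda\ell/2\ge t_0/(8t_1)$. Combining (2) and (3) proves the lemma. ∎

### A.3 Proof of Lemma 8: the Gaussian law

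If $\gamma_0>1/60000$, then $\log(16e(1+\gamma_0))\le C\gamma_0^2$, and Lemma 7 gives the claim. Assume now that $\gamma_0\le1/60000$. Set
$$n=\max\{4(d+1),\lceil30000L\rceil\},\qquad\beta=\max\Big\{\sqrt{30000L/n},\ 60000\gamma_0\Big\}\le1 .$$
For large enough $C_1$, we have $t_0\ge n$. Let $\ell=\lfloor t_0/n\rfloor\ge t_0/(2n)$ and $\lambda=\beta/\ell$.

**Step 1: soften the deadline.** Send the process to a new absorbing state $\dagger$ at its first mark, and take $\tau=0$ when starting from $\dagger$. For $0\le j\le n$, define
$$u_j(s)=\sup_\pi\mathbb E_{s,\pi}\,e^{-\lambda(j\ell+\tau-t_0)_+},\qquad v_j(s)=\sup_\pi\mathbb P_{s,\pi}(j\ell+\tau\le t_0).$$
Let $W=u_0(s_1)$ and $\Lambda=\log(1/W)$. Since $\lambda(t_1-t_0)\le2\beta\gamma_0n$,
$$W\ge e^{-2\beta\gamma_0n}p(t_1),\qquad\Lambda\le L+2\beta\gamma_0n\le\frac{n\beta^2}{15000}. \tag{4}$$

For $i<j$, we also have the pointwise bound
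$$u_j\le e^{-\beta(j-i)}u_i+\big(1-e^{-\beta(j-i)}\big)v_i . \tag{5}$$
Indeed, if $i\ell+\tau>t_0$, the payoff with offset $j\ell$ is $e^{-\beta(j-i)}$ times the payoff with offset $i\ell$. Otherwise the latter payoff is one and the former is at most one. Taking expectations and then suprema gives (5).

**Step 2: change the measure.** The softened problem has an optimal Markov policy. It is a discounted problem after time $t_0$, and backward induction applies before that time. Run this policy from $s_1$, and let $X_j$ be the state after $j\ell$ steps. Then $M_j=u_j(X_j)$ is a martingale in $[0,1]$ with $M_0=W$. The process $v_j(X_j)$ is a supermartingale starting at $p(t_0)$.

Define $d\mathbb Q=(M_n/W)\,d\mathbb P$. Under $\mathbb Q$, every $M_j$ is positive. Let $P_j$ and $Q_j$ be the conditional laws of $X_{j+1}$ given $X_0,\dots,X_j$ under the two measures. Then $dQ_j/dP_j=u_{j+1}/M_j$. Put $\sigma_j=D_{\rm TV}(P_j,Q_j)$.

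The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $\mathbb E_{\mathbb Q}\log(M_n/W)\le\Lambda$. The chain rule, Pinsker's inequality, and Cauchy–Schwarz give
$$\mathbb E_{\mathbb Q}\sum_{j<n}\sigma_j\le\sqrt{n\Lambda/2}. \tag{6}$$

**Step 3: define likely sets of next states.** Let $\eta=1/(88(1+\Lambda))$. For $0\le j<n$, define the random set
$$G_j=\left\{s:\ \left|\frac{u_{j+1}(s)}{M_j}-1\right|\le\frac\beta{20},\quad v_{j+1}(s)\le\eta M_j\right\}.$$
We have $\int|u_{j+1}/M_j-1|\,dP_j=2\sigma_j$ and $\int v_{j+1}\,dP_j\le v_j(X_j)$. Markov's inequality gives
$$1-P_j(G_j)\le\frac{40\sigma_j}\beta+\frac{v_j(X_j)}{\eta M_j}.$$
Moreover, $\mathbb E_{\mathbb Q}[v_j(X_j)/M_j]\le\mathbb E\,v_j(X_j)/W\le p(t_0)/W$. Together with (6), this yields
$$\mathbb E_{\mathbb Q}\sum_{j<n}\big(1-P_j(G_j)\big)\le\frac{40}\beta\sqrt{\frac{n\Lambda}2}+\frac{n\,p(t_0)}{\eta W}. \tag{7}$$

**Step 4: use the rank.** Call an index $j\in\{0,\dots,n-1\}$ *regular* if
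$$M_j\ge e^{-\beta(j-i)/2}M_i\quad\text{and}\quad M_j\ge8\eta M_i\qquad\text{for all }i<j. \tag{8}$$
We claim that, on every path, the sets $G_j$ with regular indices are disjoint. Let $j$ be regular, $i<j$, and $s\in G_i$. Put $y=e^{-\beta(j-i)/2}$. By (5) and (8),
$$\frac{u_{j+1}(s)}{M_j}\le\Big[y^2\Big(1+\frac\beta{20}\Big)+(1-y^2)\eta\Big]\frac{M_i}{M_j}\le y+\frac\beta{20}+\frac{1-y}4 .$$
Since $1-y\ge1-e^{-\beta/2}\ge\beta/3$, the right side is at most $1-\beta/5$. Thus $s\notin G_j$, as claimed.

Consider the matrix $(P_i(G_j))$ indexed by the regular indices. It is nonnegative with row sums at most one, so its eigenvalues have modulus at most one. Every $P_i$ lies in the span of the $d$ coordinates of $\mu$ and the point mass at $\dagger$. The matrix therefore has rank at most $d+1$, and its trace satisfies
$$\sum_{j\text{ regular}}P_j(G_j)\le d+1. \tag{9}$$

**Step 5: count the irregular indices.** The first condition in (8) fails exactly when
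$$D_j=\max_{i\le j}\Big\{\log\frac{M_i}{M_j}-\frac{\beta(j-i)}2\Big\}$$
is positive. We have $D_0=0$ and $D_{j+1}=(D_j+\log(M_j/M_{j+1})-\beta/2)_+$. Hence
$$D_{j+1}-D_j\le\log_+\frac{M_j}{M_{j+1}}-\frac\beta2\mathbf 1\{D_{j+1}>0\}.$$
Summing shows that the first condition fails for at most $(2/\beta)\sum_{j<n}\log_+(M_j/M_{j+1})$ indices. Also,
$$\int\log_+\frac{M_j}{u_{j+1}}\,dQ_j\le\int\Big(1-\frac{u_{j+1}}{M_j}\Big)_+dP_j=\sigma_j .$$
By (6), the expected number of these indices under $\mathbb Q$ is at most $(2/\beta)\sqrt{n\Lambda/2}$.

Suppose the second condition fails at some index. The running maximum of $M$ lies in $[W,1]$. So, for some integer $0\le a\le\Lambda$, the process reaches $[We^a,1]$ and later falls below $8\eta We^{a+1}$. Under $\mathbb Q$, the process $1/M_j$ is a nonnegative supermartingale. Its maximal inequality, applied from the first entry into $[We^a,1]$, bounds the probability of this event by $8e\eta$. A union bound over $a$ gives $8e\eta(1+\Lambda)\le1/4$. Therefore
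$$\mathbb E_{\mathbb Q}\#\{\text{irregular indices}\}\le\frac2\beta\sqrt{\frac{n\Lambda}2}+\frac n4 . \tag{10}$$

**Step 6: conclude.** By (9), on every path,
$$n\le d+1+\#\{\text{irregular indices}\}+\sum_{j<n}\big(1-P_j(G_j)\big).$$
Take expectations under $\mathbb Q$ and apply (7) and (10):
$$n\le d+1+\frac n4+\frac{42}\beta\sqrt{\frac{n\Lambda}2}+\frac{n\,p(t_0)}{\eta W}.$$
We have $d+1\le n/4$. By (4), the square-root term is at most $42n/\sqrt{30000}\le n/4$. Thus $p(t_0)\ge\eta W/4$. Using (4) again,
$$p(t_1)\le352\,(1+L+2\beta\gamma_0n)\,e^{2\beta\gamma_0n}p(t_0)\le704\,L\,e^{4\beta\gamma_0n}p(t_0).$$
Finally, $n\le C(d+L)$ and $\gamma_0\le1$ imply
$$\beta\gamma_0n\le C\gamma_0\sqrt{Ln}+C\gamma_0^2n\le C'\Big(d\gamma_0^2+\gamma_0\sqrt{L(d+L)}\Big).$$
This proves the lemma. ∎

### A.4 Proof of Theorems 3 and 4: the training budget

Take $t_0=T-1$ and $t_1=H-1$, so that $t_1/t_0\le2H/T$ and $\gamma_0\le2\gamma$. For Theorem 4, set
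$$\kappa=C_1L\exp\Big(4C_1d\gamma^2+2C_1\gamma\sqrt{L(d+L)}\Big).$$
Under the conditions of either theorem, Lemma 7 or Lemma 8 gives
$$p(H-1)\le e^{-L}+\kappa\,p(T-1)$$
for every $g$. By Lemma 6, every kernel $\widehat P$ then satisfies
$$\operatorname{err}_{H-1}(\widehat P)\le7e^{-L/2}+8\sqrt\kappa\,\operatorname{err}_{T-1}(\widehat P).$$

The total reward lies in $[0,H]$ and does not depend on the last transition. The values of any policy under $P^\star$ and $\widehat P$ thus differ by at most $H\operatorname{err}_{H-1}(\widehat P)$. With probability at least $1-\delta$, the event of Proposition 5 holds and all planning calls succeed. In that case,
$$V^\star-V^{\bar\pi}\le\frac\epsilon3+\frac{2H}K\sum_{k=1}^K\operatorname{err}_{H-1}(\widehat P^{(k)})\le\frac\epsilon3+14He^{-L/2}+16H\sqrt\kappa\,\zeta=\epsilon .$$

By Proposition 5, the number of episodes is
$$\widetilde O\left(\kappa\,\frac{TH^2dA}{\epsilon^2}\log\frac{2|\Theta|}\delta\right)$$
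times a fixed power of $\log(e\kappa)$. In Theorem 3, $\kappa T=(32e)^d(H/T)^{d-1}H$, and powers of $d$ are absorbed into $C^d$. In Theorem 4, we use $T\le H$, and the power of $\log(e\kappa)$ is absorbed by the tilde and by a larger constant in the exponent. ∎

## B Proof of the lower bound

### B.1 Parameter range

Under the conditions of Theorem 9, set
$$d_0=d-1,\qquad H_1=\Big\lceil\frac{H+T}2\Big\rceil,\qquad\alpha=\frac{d_0}{H_1},\qquad y=\frac T{H_1},\qquad R=\Big\lfloor\frac{H-T}4\Big\rfloor,$$
$$n=\lfloor R/2\rfloor,\qquad F=n(A-1),\qquad B=\frac Rd,\qquad\Delta=\frac{32\epsilon}B .$$
These satisfy $H_1+2R\le H$, $F\ge1600$, $\alpha\le1$, $\alpha B\le1$, and $\Delta\le1/32$.

### B.2 Proof of Theorem 9

**Step 1: construct the class.** There are clock states $z_1,\dots,z_{d_0}$ and live states $(i,x)\in[n]\times\mathbb F_2^m$. The initial state is $z_1$. Let $\nu$ be the uniform law on live states.

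At $z_j$, every action advances the clock with probability $\alpha$ and otherwise stays at $z_j$. Advancing leads to $z_{j+1}$ if $j<d_0$, and to a draw from $\nu$ if $j=d_0$.

At a live state $(i,x)$, action $0$ draws a fresh state from $\nu$. Action $a\in[A-1]$ is a *query at* $(i,a)$ and leads to $z_1$ or $z_2$. For a target $v\in[n]\times[A-1]$ and $\theta\in\mathbb F_2^m$, set
$$P^{v,\theta}(z_1\mid(i,x),a)=\tfrac12+\Delta\,\mathbf 1\{(i,a)=v\}\,\chi_\theta(x),\qquad\chi_\theta(x)=(-1)^{\theta^\top x}.$$
Let $\Theta$ consist of these $F2^m$ kernels. The condition on $m$ gives $m/2\le\log|\Theta|\le2m$. Let $P^0$ be the reference kernel in which all query outcomes are fair.

Every row is a convex combination of $\nu$ and the $d_0$ clock point masses. Taking these $d$ probability measures as $\mu$ verifies Definition 1.

**Step 2: define the rewards.** For $1\le h\le H+1$, let $b_h=\min\{B,H+1-h\}/8$. Define $\Phi_h(z_1)=b_h$, $\Phi_h(z_2)=-b_h$, and $\Phi_h=0$ elsewhere. Set
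$$r_h(s,a)=\tfrac12+\Phi_h(s)-[P^0\Phi_{h+1}](s,a).$$
The reward is $1/2$ except at $z_1$ and $z_2$, where it equals
$$\tfrac12+(b_h-b_{h+1})+2\alpha b_{h+1}\qquad\text{and}\qquad\tfrac12-(b_h-b_{h+1})-\alpha b_{h+1},$$
respectively. Both lie in $[0,1]$, since $0\le b_h-b_{h+1}\le1/8$ and $\alpha b_{h+1}\le1/8$.

Telescoping under $P^{v,\theta}$ gives, for every policy,
$$V^\pi=\frac H2+b_1+2\Delta\,\mathbb E\sum_{h=1}^Hb_{h+1}\chi_\theta(x_h)\mathbf 1\{\text{query at }v\text{ in step }h\}. \tag{11}$$
We call the last term the *gain*.

**Step 3: count arrivals.** Generate the clock from independent Bernoulli$(\alpha)$ coins, one per step, and ignore the coin at live states. Let $Y$ be the number of successes in an episode. An *arrival* is a transition from $z_{d_0}$ to a live state, and each query requires a separate arrival.

The first arrival uses $d_0$ successes. Each later arrival uses at least $d_0-1\ge d_0/2$. Whatever the actions and query outcomes, the number of arrivals is therefore at most $(2Y/d_0)\mathbf 1\{Y\ge d_0\}$.

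In a training episode, $Y$ is binomial with mean $T\alpha=d_0y$, where $y<1$. Hence
$$\mathbb E\big[Y\mathbf 1\{Y\ge d_0\}\big]\le y^{d_0}\,\mathbb E[Yy^{-Y}]=y^{d_0}\frac{T\alpha}y\Big(1-\alpha+\frac\alpha y\Big)^{T-1}\le d_0e^{-d_0I(y)}.$$
The expected number of arrivals in $N$ training episodes is thus at most
$$\bar N=2Ne^{-d_0I(y)}. \tag{12}$$

In an evaluation episode, $\mathbb EY=H\alpha\le2d_0$. The expected number of queries is at most $4$. The same bound holds for the number of further queries, conditionally on the history through any query.

**Step 4: identify what a good policy must do.** Let $w_v(\pi)$ be the probability under $P^0$ that $\pi$ queries at $v$ within $H$ steps. It is the same under $P^{v,\theta}$, because the two trajectory laws agree until the first such query. Step 3 gives $\sum_vw_v(\pi)\le4$. It also bounds the expected number of queries at $v$ under $P^{v,\theta}$ by $5w_v(\pi)$. By (11), the gain of $\pi$ is at most
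$$\frac{\Delta B}4\cdot5w_v(\pi)=40\epsilon\,w_v(\pi).$$

Now consider a policy that knows $v=(i,a)$ and $\theta$. After its first arrival, it inspects up to $R$ live states. It plays $a$ at the first one with label $i$ and $\chi_\theta(x)=1$, and it makes no other query.

A binomial variable with integer mean has that mean as its median. So, with probability at least $1/2$, the first arrival occurs within $H_1$ transitions. Each inspected state qualifies with probability at least $1/(2n)\ge1/R$, so the search succeeds with probability at least $1/2$. On both events, the query occurs at a step $h\le H_1+R\le H-R$, where $b_{h+1}=B/8$. The gain of this policy is therefore at least $\Delta B/16=2\epsilon$.

It follows that every $\epsilon$-optimal policy has $w_v\ge1/40$. Let $\mathbb E_v$ denote expectation over training under $P^{v,\theta}$ with $\theta$ uniform. Since $\delta\le1/2$, the output $\bar\pi$ of a PAC learner satisfies
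$$\mathbb E_v\,w_v(\bar\pi)\ge\frac1{80}\qquad\text{for every }v. \tag{13}$$

**Step 5: bound the information in a limited number of queries.** This step adapts Appendix C.2 of Anonymous (2026). Let
$$q=\left\lfloor\frac{m\log2}{16\Delta^2}\right\rfloor,\qquad\text{so that}\qquad(1+4\Delta^2)^q\le2^{m/4}.$$
Suppose for a contradiction that $\bar N\le Fq/400$.

Fix $v$. Stop training after the $q$th query at $v$, or at its end if there are fewer. Let $\mathcal L_\theta$ be the running likelihood ratio of the stopped transcript under $P^{v,\theta}$ against $P^0$. Let $\bar{\mathcal L}=2^{-m}\sum_\theta\mathcal L_\theta$. A query at $v$ multiplies $\mathcal L_\theta$ by $1+2\Delta\xi\chi_\theta(x)$, where $\xi$ is a fair sign under $P^0$. No other transition changes it.

Condition on the past just before a live state is drawn from $\nu$. The decision to query may depend on that state. Dropping the indicator of this decision can only increase the second moment of the resulting increment of $\bar{\mathcal L}$. By orthogonality of the parities, that second moment is at most
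$$4\Delta^2\,\mathbb E_x\Big(2^{-m}\sum_\theta\mathcal L_\theta\chi_\theta(x)\Big)^2=4\Delta^2\,2^{-2m}\sum_\theta\mathcal L_\theta^2 . \tag{14}$$

Let $N_v$ be the running number of queries at $v$. Under $P^0$, the process $\mathcal L_\theta^2/(1+4\Delta^2)^{N_v}$ is a nonnegative martingale with mean one. It defines a law that changes only the probabilities of query outcomes. The bound (12) remains valid under that law, so its expected number of live draws is at most $T\bar N$. Consequently,
$$\mathbb E_0\sum_{\text{live draws}}\mathcal L_\theta^2\le2^{m/4}\,T\bar N .$$
The increments of $\bar{\mathcal L}$ are orthogonal under $P^0$. Summing (14) gives
$$\mathbb E_0(\bar{\mathcal L}-1)^2\le4\Delta^2\,T\bar N\,2^{-3m/4}\le mH^2A\,2^{-3m/4}\le400^{-2},$$
where the last inequality uses $m\ge C\log(HA)$. The stopped mixture law and the stopped reference law are thus within total variation distance $1/800$.

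**Step 6: average over the targets.** Consider the variable that equals one if the cap $q$ is reached, and equals $w_v(\bar\pi)$ otherwise. It is a $[0,1]$-valued function of the stopped transcript, including the learner's randomness, and it dominates $w_v(\bar\pi)$. Hence
$$\mathbb E_v\,w_v(\bar\pi)\le\mathbb E_0\,w_v(\bar\pi)+\mathbb P_0(\text{at least }q\text{ queries at }v)+\frac1{800}.$$
Average over $v$, using $\sum_vw_v\le4$, the bound (12), and Markov's inequality:
$$\frac1F\sum_v\mathbb E_v\,w_v(\bar\pi)\le\frac4F+\frac{\bar N}{Fq}+\frac1{800}\le\frac5{800}<\frac1{80}.$$
This contradicts (13). Therefore
$$N>\frac{Fq}{800}\,e^{d_0I(y)}.$$
Finally, $F\ge c(H-T)A$, $q\ge cm(H-T)^2/(d^2\epsilon^2)$, and $y\le2T/(H+T)$. Since $I$ is decreasing and $m\ge\frac12\log|\Theta|$, Theorem 9 follows. ∎
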